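# The Sandwich Correction for Bayesian Quantile Regression at Tail Levels: A Sharp Threshold and a Lower Bound on Posterior Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwich likelihood correction of Sriram (2015) is examined at levels $\tau\to0$ with $n\tau\to\infty$, where regression quantiles are still asymptotically normal. We take a location–scale model of fixed dimension, with bounded continuous covariates and integrable errors having a smooth power-law tail. With a flat prior on the coefficients and an inverse gamma prior on the Laplace scale, the correction is calibrated if and only if $n\tau^2\to\infty$. Its coverage tends to zero if $n\tau^2\to0$. In the homoscedastic case with the scale-invariant prior, suppose a rule sees only the covariates and $m$ independent posterior draws. It cannot estimate the sampling covariance consistently for all such error laws, uniformly in location and scale, while $n\tau^2\log m$ stays bounded. This bound is sharp. A different choice of scale restores calibration whenever $n\tau\to\infty$.

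## 1. Introduction

Given independent responses $Y_1,\dots,Y_n$ and covariates $X_i\in\mathbb R^p$, the $\tau$th regression quantile of Koenker and Bassett (1978) is a minimizer $\hat\beta$ of
$$R(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta),\qquad \rho_\tau(z)=z\{\tau-I(z<0)\}.$$
Yu and Moyeed (2001) obtain a Bayesian procedure by using the asymmetric Laplace density (ALD) as a working likelihood, which is then proportional to $\sigma^{-n}\exp\{-R(\beta)/\sigma\}$.

The resulting posterior is consistent under misspecification (Sriram, Ramamoorthi and Ghosh 2013), but its spread is generally wrong. Sriram (2015), building on Müller (2013), corrects it by inserting the posterior covariance into a sandwich formula, so that no density has to be estimated. Closely related adjustments appear in Chernozhukov and Hong (2003), Yang, Wang and He (2016), and Li and He (2021). The theory in these papers holds $\tau$ fixed. Sriram also proposes a version with a prior on $\sigma$ and leaves its justification open. In simulations, Ji, Lee and Rabe-Hesketh (2024) find the adjustment sensitive to $\sigma$, especially at levels 0.1 and 0.9.

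This paper determines how far into the tail the correction extends. One would expect it to last as long as $n\tau\to\infty$, since $\hat\beta$ is asymptotically normal throughout that range (Chernozhukov 2005). It stops much earlier. In a location–scale model with bounded continuous covariates, an integrable and smooth power-law tail, a flat prior on $\beta$ and an inverse gamma prior on $\sigma$, there are three regimes.

- If $n\tau^2\to\infty$, the correction is calibrated.
- If $n\tau^2$ has a positive finite limit, the studentized estimator has tails heavier than exponential.
- If $n\tau^2\to0$, the coverage of every corrected interval tends to zero.

The failure is not confined to the sandwich formula. In the homoscedastic model with prior $d\beta\,d\sigma/\sigma$, we give a minimax lower bound for every function of the covariates and $m$ independent posterior draws. Consistent estimation of the sampling covariance requires $n\tau^2\log m\to\infty$, and together with $m\to\infty$ this suffices. At $\tau=n^{-2/3}$, for example, $\exp(n^{1/3})$ draws are too few. The cause is the scale that the ALD learns, and presetting a suitable scale removes the barrier.

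Section 2 sets out the method. Section 3 contains the results, and Section 4 works through examples.

## 2. The Sandwich Likelihood Method at Tail Levels

Let $p$ be fixed, let $\tau=\tau_n\le1/2$, and suppose throughout that $k:=n\tau\to\infty$. Upper quantiles are handled by changing signs. The errors $Z_i=Y_i-X_i^T\beta_0$ are independent, with densities $p_i$ and distribution functions $F_i$ satisfying $F_i(0)=\tau$. All of these may depend on $n$.

We take $\hat\beta$ to be the lexicographically smallest minimizer of $R$. Its asymptotic covariance is
$$\Omega=\frac{\tau(1-\tau)}{n}V^{-1}SV^{-1},\qquad V=\frac1n\sum_i p_i(0)X_iX_i^T,\qquad S=\frac1n\sum_iX_iX_i^T.$$
For a prior density $\pi$ on $\beta$, Sriram's method is as follows.

**Step 1 (ALD step).** Treat the scale in one of two ways.

- A *preset* scale is held at a positive value $\hat\sigma$, which may be computed from the data.
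- A *learned* scale has an independent prior proportional to $\sigma^{-a-1}e^{-b/\sigma}$, with fixed $a,b\ge0$. In this case put $\nu=n+a$ and $\hat\sigma=\{b+R(\hat\beta)\}/\nu$.

Compute the posterior mean $\tilde\beta$ and covariance $\Gamma$ of $\beta$, and the posterior mean $\tilde\sigma$ of $\sigma$.

**Step 2 (Sandwich step).** Put $\hat\Omega=k(1-\tau)\tilde\sigma^{-2}\Gamma S\Gamma$ and report
$$\Pi^*(d\beta)\propto\exp\{-\tfrac12(\beta-\tilde\beta)^T\hat\Omega^{-1}(\beta-\tilde\beta)\}\,\pi(\beta)\,d\beta.$$

We call the method *calibrated* if the total variation distance between $\Pi^*$ and $\mathcal N(\hat\beta,\Omega)$ tends to zero in probability. This is the property Sriram establishes for fixed $\tau$ and $\sigma$.

Write $D(u)=R(\hat\beta+u)-R(\hat\beta)$. After integrating out $\sigma$, the Step 1 density of $u=\beta-\hat\beta$ is proportional to
$$\pi(\hat\beta+u)\,w\{D(u)/\hat\sigma\},\qquad w(x)=\begin{cases}e^{-x}&\text{(preset)},\\(1+x/\nu)^{-\nu}&\text{(learned)}.\end{cases}\tag{1}$$
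A preset scale has $\tilde\sigma=\hat\sigma$. A learned scale is inverse gamma given $\beta$, so
$$\tilde\sigma/\hat\sigma=\{\nu+E_{\rm post}(D/\hat\sigma)\}/(\nu-1)\ge1.\tag{2}$$

**Remark 1.** Let $f$ be the order of the densities $p_i(0)$. Our results are governed by
$$N=nf\hat\sigma.$$
Informally, $R$ is piecewise linear, with kinks about $1/(nf)$ apart. The usual normal approximation to the posterior has width $\{\hat\sigma/(nf)\}^{1/2}$, and so spans about $\sqrt N$ kinks. The posterior can measure the curvature of $R$ only if this number is large. Jun, Pinkse and Wan (2015) similarly treat a posterior temperature as a smoothing parameter, for cube-root estimators.

**Remark 2.** Sriram also considers centring Step 2 at $\hat\beta$. Theorems 1 to 3 hold for that version, with the same proofs.

## 3. Theoretical Results

We write $c,C$ for positive constants that do not depend on $n$. "With high probability" means with probability tending to one. Covariates are non-random unless Assumption 4 is in force. Our first assumption keeps the design regular.

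**Assumption 1.** $\|X_i\|\le M$ for all $i$, and the smallest eigenvalue of $S$ is at least $c$ for large $n$.

The second is continuity of the densities on the natural scale $\tau/f$.

**Assumption 2.** There is $f=f_n>0$ such that $\lambda_i:=p_i(0)/f\in[c,C]$ and, for every $\epsilon_n\to0$,
$$\max_i\sup_{|z|\le\epsilon_n\tau/f}|p_i(z)/p_i(0)-1|\to0.$$

The third allows the flat prior and other priors that are locally flat.

**Assumption 3.** $0<\sup\pi\le C\pi(\beta_0)<\infty$ and, for every $\epsilon_n\to0$,
$$\sup_{\|u\|\le\epsilon_n\tau/f}|\pi(\beta_0+u)/\pi(\beta_0)-1|\to0.$$

It is convenient to multiply the responses by $nf$ and rescale the priors to match. Both steps of the method commute with this change. In these *standard units*,
$$\hat\sigma=N,\qquad\tau/f=k,\qquad p_i(0)=\lambda_i/n,\qquad\Omega=k(1-\tau)H^{-1}SH^{-1},$$
where $H=n^{-1}\sum_i\lambda_iX_iX_i^T$. The eigenvalues of $H$ and $\Omega/k$ lie in $[c,C]$. Put $q(t)=\frac12t^THt$ and $\delta=\hat\beta-\beta_0$. Lemmas and proofs use standard units unless stated otherwise.

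The first lemma is essentially known; compare Theorem 5.1 of Chernozhukov (2005).

**Lemma 1.** *Under Assumptions 1 and 2, $\Omega^{-1/2}\delta\Rightarrow\mathcal N(0,I)$ and $R(\beta_0)-R(\hat\beta)=O_P(k)$.*

Let $r_i=Y_i-X_i^T\hat\beta$, $s_i=\operatorname{sgn}(r_i)$, $\mathbf s=(s_i)$ and $h=\{i:s_i=0\}$. For $r\ne0$, the identity of Knight (1998) reads
$$\rho_\tau(r-x)-\rho_\tau(r)=-x\{\tau-I(r<0)\}+(\operatorname{sgn}(r)x-|r|)_+.\tag{3}$$
Hence
$$D(u)=D_0(u)+\sum_{i\notin h}(s_iX_i^Tu-|r_i|)_+,\tag{4}$$
where
$$D_0(u)=\sum_{i\in h}\rho_\tau(-X_i^Tu)-g^Tu,\qquad g=\sum_{i\notin h}\{\tau-I(s_i=-1)\}X_i.$$
The function $D_0$ is convex, positively homogeneous and equal to $D$ near zero, so it is nonnegative. It depends on the responses only through $\mathbf s$.

Let $\mathcal G$ be the $\sigma$-field generated by the covariates, $\mathbf s$ and $\delta$. Put $\omega_i=\lambda_i/(n-k)$ if $s_i=1$, $\omega_i=\lambda_i/k$ if $s_i=-1$, and $\omega_i=0$ otherwise. The next lemma makes (4) a sum of conditionally independent terms. Part (a) is the argument behind the finite-sample density of Koenker and Bassett (1978).

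**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) Almost surely, $|h|=p$ and the matrix $X_h$ with rows $X_i^T$, $i\in h$, is invertible. Given $\mathcal G$, the $r_i$ with $i\notin h$ are independent. The joint density of $(\mathbf s,\delta)$ is*
$$\chi(\mathbf s)\,|\det X_h|\prod_{i\in h}p_i(X_i^T\delta)\prod_{s_i=-1}F_i(X_i^T\delta)\prod_{s_i=1}\{1-F_i(X_i^T\delta)\},\tag{5}$$
*where the indicator function $\chi$ is determined by $\tau$ and the covariates.*

*(b) Let $L_n=o(k)$. On the event $\|\delta\|\le k^{3/4}$, the conditional density of $|r_i|$ is $(1+o(1))\omega_i$, uniformly on $[0,L_n]$ and over $i\notin h$.*

*(c) With $\bar\lambda=n^{-1}\sum_i\lambda_i$, and for each fixed $t$,*
$$\sum_i\omega_i=2\bar\lambda+o_P(1),\qquad q_{\mathcal G}(t):=\tfrac12\sum_i\omega_i(s_iX_i^Tt)_+^2=q(t)+o_P(1).$$

It follows that $D$ is approximately quadratic at every scale between $1$ and $k$, including scales chosen from the data.

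**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $A_n>0$ be random, with $A_n\to\infty$ and $A_n/k\to0$ in probability, and put $\psi_n(t)=A_n^{-2}D(A_nt)$. Then $\psi_n-q\to0$ uniformly on compact sets, in probability. With high probability, $\psi_n(t)\ge c\|t\|$ for all $\|t\|\ge1$.*

At smaller scales we control the posterior by convexity alone.

**Lemma 4.** *Let $\psi:\mathbb R^p\to[0,\infty)$ be convex and coercive, with $\psi(0)=0$. Let $\mu$ be the probability measure with density proportional to $w(\psi)$, and fix $\theta\in(0,1)$. The following hold for large $n$, uniformly in $\psi$.*

*(a) $\int\psi^2d\mu\le C$, and $\mu(\psi>x)\le C_\theta w(x)^\theta$ for all $x\ge0$.*

*(b) If $\psi\ge1$ on the sphere $\|u\|=\varrho$, then $\int\|u\|^2d\mu\le C\varrho^2$.*

To obtain zero coverage we need $D_0$ to have no nearly flat direction. Continuous covariates ensure this. Section 4 shows that some such condition is needed.

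**Assumption 4.** $p\ge2$, and the pairs $(X_i,Z_i)$ are i.i.d. for each $n$. The first coordinate of $X_i$ is 1, and the others have a fixed, bounded joint density with bounded support. Given $X_i=x$, the error has $\tau$th quantile zero and satisfies Assumption 2, uniformly in $x$.

Assumption 1 then holds for almost every covariate sequence. The preceding lemmas therefore apply conditionally on the covariates, and their limit statements also hold unconditionally.

**Lemma 5.** *Under Assumption 4, $\zeta:=\min_{\|u\|=1}D_0(u)$ satisfies $\lim_{\epsilon\downarrow0}\limsup_nP(\zeta\le\epsilon)=0$.*

To evaluate the learned scale we use a location–scale model with the usual von Mises tail condition, as in Condition R3 of Chernozhukov (2005). Power-law tails correspond to $\xi>0$.

**Assumption 5.** $\tau\to0$ and, in the original units, $Y_i=X_i^T\beta_*+(X_i^T\gamma)\varepsilon_i$ with $X_i^T\gamma\in[c,C]$. The $\varepsilon_i$ are i.i.d. and independent of the covariates, with a fixed density and a finite mean. Near zero, their quantile function $Q$ has a positive continuous derivative, regularly varying with index $-1-\xi$, where $|\xi|<1$.

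In this model, set
$$f=1/Q'(\tau),\qquad\sigma_\tau=E\rho_\tau\{\varepsilon_1-Q(\tau)\},\qquad N^*=nf\sigma_\tau.$$

**Lemma 6.** *Under Assumptions 1 and 5, Assumption 2 holds. A learned scale satisfies $N=(1+o_P(1))\bar\gamma N^*$, where $\bar\gamma=n^{-1}\sum_iX_i^T\gamma$. As a function of $\tau$, $f\sigma_\tau$ is regularly varying at zero with index $2+\min(\xi,0)$. If $\xi>0$, then*
$$N^*\sim\frac{n\tau^2}{\xi(1-\xi)}.$$

The last lemma says that the entire vector of residual signs is asymptotically uninformative about the error law.

**Lemma 7.** *Fix $\tau_n$ and a design satisfying Assumption 1. Consider two models, each with identically distributed errors satisfying Assumption 2. The total variation distance between the two laws of $\mathbf s$ tends to zero.*

The lemmas are proved in the Appendix. Our first theorem gives a sufficient condition for calibration, and a scale that always meets it. No moments are required.

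**Theorem 1.** *Let Assumptions 1 to 3 hold.*

*(a) With a preset or learned scale, the method is calibrated if $N\to\infty$ in probability and $N=O_P(k)$.*

*(b) Let $r^*$ be the $\lceil\sqrt k\rceil$th smallest nonzero absolute residual. With the preset scale $\hat\sigma=\sqrt k\,r^*$, the method is calibrated whenever $n\tau\to\infty$.*

*Proof.* (a) Apply Lemma 3 with $A_n=\sqrt N$. By (1), $t=(\beta-\hat\beta)/\sqrt N$ has posterior density proportional to
$$\frac{\pi(\hat\beta+\sqrt N\,t)}{\pi(\beta_0)}\,w\{\psi_n(t)\}.$$
Since $\|\delta\|+\sqrt N=o_P(k)$, this function differs from $e^{-q(t)}$ by $o_P(1)$, uniformly on compact sets. With high probability it is bounded everywhere by $C(1+\|t\|)^{-p-3}$. Its integral and first two moments therefore differ from those of $e^{-q}$ by $o_P(1)$, which gives
$$\tilde\beta-\hat\beta=o_P(\sqrt N),\qquad\Gamma=N\{H^{-1}+o_P(1)\}.$$

The same argument applies to the flat prior. Hence, with high probability, the posterior density is at most a constant multiple of the flat-prior posterior density. Lemma 4(a) and (2) now give $\tilde\sigma/N\to1$ in probability.

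Thus $\hat\Omega-\Omega=o_P(k)$ and $\tilde\beta-\hat\beta=o_P(\sqrt k)$, so $\mathcal N(\tilde\beta,\hat\Omega)$ and $\mathcal N(\hat\beta,\Omega)$ merge in total variation. Step 2 reweights the former by $\pi/\pi(\beta_0)$. This factor is bounded, and it tends to one uniformly on $\|\beta-\beta_0\|\le k^{3/4}$, a set of mass $1-o_P(1)$. Calibration follows.

(b) Fix $x>0$. By Lemma 2, the number of nonzero $|r_i|\le x\sqrt k$ has conditional mean $(2\bar\lambda+o_P(1))x\sqrt k$, and its conditional variance is no larger. Hence $r^*=(1+o_P(1))\sqrt k/(2\bar\lambda)$ and $N=(1+o_P(1))k/(2\bar\lambda)$. Part (a) applies. ∎

The next theorem describes what happens when $N$ stays bounded. Fix a unit vector $v$ and put
$$T=v^T(\tilde\beta-\beta_0)/(v^T\hat\Omega v)^{1/2}.$$
Under the flat prior, the central $\Pi^*$-interval of level $2\Phi(z)-1$ covers $v^T\beta_0$ exactly when $|T|\le z$.

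**Theorem 2.** *Let $\pi$ be flat, and let the scale be preset or learned.*

*(a) Under Assumption 4, suppose $N\to0$ in probability. Then $(v^T\hat\Omega v/v^T\Omega v)^{1/2}=O_P(N)$, and $P(|T|\le z)\to0$ for every $z$.*

*(b) Under Assumptions 1 and 2, or under Assumption 4, suppose $N\to N_0\in(0,\infty)$ in probability. Then there is $C$ such that*
$$\liminf_nP(|T|>z)\ge\exp(-C\sqrt z\log z)\qquad\text{for all }z\ge2.$$

*Proof.* Suppose $D\ge N$ on the sphere of radius $\varrho$. Lemma 4(b), with $\psi=D/N$, gives $E_{\rm post}\|\beta-\hat\beta\|^2\le C\varrho^2$. Since $\tilde\sigma\ge N$,
$$\|\tilde\beta-\hat\beta\|\le C\varrho,\qquad\|\hat\Omega\|\le Ck\varrho^4/N^2.\tag{6}$$

(a) By (4), $D(u)\ge\zeta\|u\|$. We may therefore take $\varrho=N/\zeta$, which is $O_P(N)$ by Lemma 5. Then (6) gives $\hat\Omega=O_P(kN^2)$ and $\tilde\beta-\hat\beta=o_P(1)$. By Lemma 1, $|v^T\delta|/\sqrt k$ is bounded away from zero in probability. Hence $|T|\to\infty$ in probability.

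(b) We show that a few unusually small residuals make the interval much too short. For a unit vector $t$ and $c_1>0$, let $\mathcal I_t=\{i:s_iX_i^Tt\ge3c_1\}$. Then
$$2q_{\mathcal G}(t)\le9c_1^2\sum_i\omega_i+M^2\sum_{i\in\mathcal I_t}\omega_i.$$
By Lemma 2(c), we can fix $c_1$ so small that, for each $t$, $\sum_{\mathcal I_t}\omega_i\ge c_1$ with high probability. Let $\mathcal T$ be a finite $(c_1/M)$-net of the unit sphere.

Fix an integer $K\ge2$. Let $E_t$ be the event that at least $K$ indices in $\mathcal I_t$ have $|r_i|\le1/K$. On a $\mathcal G$-event of high probability, this count is conditionally a sum of independent indicators. Their success probabilities are $O(1/k)$, and their total mean lies in $[c_1/(2K),C]$. Poisson approximation gives
$$P(E_t\mid\mathcal G)\ge e^{-C}\{c_1/(2K)\}^K/K!-o(1).$$
Each $E_t$ is decreasing in the conditionally independent variables $|r_i|$, and such events are positively correlated (Harris 1960). So $\bigcap_{t\in\mathcal T}E_t$ has conditional probability at least $\exp(-CK\log K)-o(1)$.

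On this intersection, take any $u$ with $\|u\|=1/(c_1K)$, and choose $t\in\mathcal T$ nearest to $u/\|u\|$. Every $i\in\mathcal I_t$ has $s_iX_i^Tu\ge2/K$. At least $K$ terms of (4) are therefore at least $1/K$, and $D(u)\ge1$. By convexity, (6) applies with $\varrho=(1+N)/(c_1K)$. Outside an event of vanishing probability, we obtain $\|\tilde\beta-\hat\beta\|\le C$ and $\|\hat\Omega\|\le Ck/K^4$.

The event $|v^T\delta|\ge(v^T\Omega v)^{1/2}$ belongs to $\mathcal G$, and its probability tends to $2\Phi(-1)$. Therefore
$$\liminf_nP(|T|\ge cK^2)\ge2\Phi(-1)\exp(-CK\log K).$$
Taking $K$ of order $\sqrt z$ completes the proof. ∎

Together, the two theorems locate the threshold.

**Theorem 3.** *Let Assumptions 4 and 5 hold, with a flat prior on $\beta$.*

*(a) With a learned scale, the method is calibrated if and only if $N^*\to\infty$. Coverage tends to zero if $N^*\to0$. For $\xi>0$, these conditions are $n\tau^2\to\infty$ and $n\tau^2\to0$ respectively.*

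*(b) Suppose $\xi>0$ and the scale is preset, converging in probability to a positive constant in the original units. The method is calibrated if and only if $n/Q'(\tau)\to\infty$. Coverage tends to zero if $n/Q'(\tau)\to0$.*

*Proof.* In (a), Lemma 6 shows that $N/N^*$ tends to a positive constant in probability and that $N^*=o(k)$. Theorems 1(a) and 2(a) give sufficiency and zero coverage.

If $N^*\not\to\infty$, it has a finite limit along a subsequence. Calibration would imply $T\Rightarrow\mathcal N(0,1)$ by Lemma 1, since two normal laws merge only if their standardized parameters do. This contradicts Theorem 2(a) if the limit is zero. Otherwise it contradicts Theorem 2(b) for large $z$.

Part (b) follows in the same way, since $N/(nf)$ tends to a positive constant and $f=o(\tau)$. ∎

One might hope to replace the sandwich formula by a better use of the sampler output. The next theorem gives the price of doing so. Call $\check\Omega$ an *$m$-draw estimator* if it is a function of $\tau$, the covariates, and $m=m_n\ge2$ conditionally independent draws $(\beta^{(j)},\sigma^{(j)})$ from the Step 1 posterior. Its relative error, in operator norm, is
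$$\operatorname{err}(\check\Omega)=\|\Omega^{-1/2}\check\Omega\,\Omega^{-1/2}-I\|.$$

**Theorem 4.** *Let $\tau\to0$ and $n\tau\to\infty$. Let $Y_i=X_i^T\beta_*+\eta\varepsilon_i$, with covariates as in Assumption 4, errors as in Assumption 5, and unknown $\beta_*\in\mathbb R^p$ and $\eta>0$. Use the prior $d\beta\,d\sigma/\sigma$.*

*(a) If $n\tau^2\log m=O(1)$, then*
$$\liminf_n\ \inf_{\check\Omega}\ \max_{d\in\{3,4\}}\ \sup_{\beta_*,\eta}\ \mathbb P_d\{\operatorname{err}(\check\Omega)>1/10\}>0.$$
*Here the infimum is over all $m$-draw estimators, and the errors are Student $t_d$ under $\mathbb P_d$.*

*(b) If $m\to\infty$ and $n\tau^2\log m\to\infty$, there is an $m$-draw estimator such that, for every error law with $0<\xi<1$, $\operatorname{err}(\check\Omega)\to0$ in probability, uniformly in $(\beta_*,\eta)$.*

*Proof.* (a) Put $u_j=(\beta^{(j)}-\hat\beta)/\hat\sigma$ and $y_j=\sigma^{(j)}/\hat\sigma$. Let $\Xi$ consist of the covariates, $\mathbf s$ and all the pairs $(u_j,y_j)$. By equivariance, its law does not depend on $(\beta_*,\eta)$. We first show that its laws under $\mathbb P_3$ and $\mathbb P_4$ overlap. For this we take $\eta=1$ and use each model's standard units.

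Given the data, each $(u_j,y_j)$ has a law $\mu$ with density proportional to
$$y^{-n-1}\exp[-\{n+\psi(u)\}/y],\qquad\psi(u)=D_0(u)+\sum_{i\notin h}(s_iX_i^Tu-|r_i|/N)_+.$$
By Lemma 5, fix $\epsilon>0$ such that $\mathbb P_3(\zeta\ge\epsilon)\ge1/2$ for large $n$. On $\{\zeta\ge\epsilon\}$, define a probability measure $\mu_0$ in the same way, with $D_0$ in place of $\psi$. It depends only on the covariates and $\mathbf s$.

We have $\log m=O(n/k^2)=o(n)$, and $w(x)\le e^{-x/2}$ for $0\le x\le n$. By Lemma 4(a), for a large constant $C_1$ the set
$$E=\{(u,y):D_0(u)\le C_1\log m\}$$
has $\mu_0(E)\ge1-1/(2m)$. On $E$ we have $\|u\|\le C_1\epsilon^{-1}\log m$. By Lemma 6, there is a constant $K$ such that $MNC_1\epsilon^{-1}\log m\le K$ with high probability in both models.

If, in addition, $\min_{i\notin h}|r_i|\ge K$, then $\psi=D_0$ on $E$. Since $\psi\ge D_0$ everywhere, the normalizing integral of $\mu$ is at most that of $\mu_0$. Therefore $\mu\ge\mu_0|_E$, where the restriction is not renormalized. By Lemma 2, there is $c_2>0$ such that, with high probability,
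$$\mathbb P_d\Big(\min_{i\notin h}|r_i|\ge K\,\Big|\,\mathcal G\Big)=\prod_{i\notin h}\{1-(1+o(1))K\omega_i\}\ge c_2.$$

Define a measure $\mathsf M$ on the values of $\Xi$ as follows. Give the covariates and $\mathbf s$ their $\mathbb P_3$-law restricted to $\{\zeta\ge\epsilon\}$, and then give the draws the measure $(\mu_0|_E)^{\otimes m}$. The total mass of $\mathsf M$ is at least $1/4$. The preceding bounds, together with Lemma 7 when $d=4$, give
$$\mathbb P_d(\Xi\in B)\ge c_2\mathsf M(B)-o(1),$$
uniformly in $B$. Consequently,
$$\inf_B\{\mathbb P_3(\Xi\in B)+\mathbb P_4(\Xi\notin B)\}\ge c_2/4-o(1).\tag{7}$$

Next we show, by the Hunt–Stein averaging device, that observing $(\hat\beta,\hat\sigma)$ as well does not help. In the original units,
$$\hat\beta=\beta_*+\eta\hat\beta^\circ,\qquad\log\hat\sigma=\log\eta+\log\hat\sigma^\circ,$$
where the law of $(\hat\beta^\circ,\hat\sigma^\circ,\Xi)$ is free of $(\beta_*,\eta)$. Fix $n$. Take $\log\eta$ uniform on $[-a_1,a_1]$ and, independently, $\beta_*$ uniform on $[-a_2,a_2]^p$. Let $a_2\to\infty$ and then $a_1\to\infty$.

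A fixed translation changes these uniform laws by a vanishing amount in total variation. By bounded convergence, the law of $(\hat\beta,\log\hat\sigma,\Xi)$ merges with that of $(\beta_*,\log\eta,\Xi)$. In the latter, the first two components are independent of $\Xi$ and have the same law for both $d$. By (7), for every test of $d=3$ against $d=4$ based on $(\hat\beta,\hat\sigma,\Xi)$, the two worst-case error probabilities sum to at least $c_2/4-o(1)$.

Finally, an accurate estimator would supply a better test. Here $\Omega=\tau(1-\tau)\eta^2Q'(\tau)^2S^{-1}/n$. Lemma 6 and equivariance give, uniformly in $(\beta_*,\eta)$,
$$\Omega=(1+o_P(1))\,\xi^2(1-\xi)^2\,\frac{\hat\sigma^2S^{-1}}{n\tau^3},\qquad\xi=1/d.$$
The factor $\xi^2(1-\xi)^2$ is $4/81$ for $d=3$ and $9/256$ for $d=4$. Decide $d=3$ when $n\tau^3\check\Omega_{11}>\hat\sigma^2(S^{-1})_{11}/24$. This test is a function of $(\hat\beta,\hat\sigma,\Xi)$. Since
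$$1.1\cdot\frac9{256}<\frac1{24}<0.9\cdot\frac4{81},$$
each of its error probabilities is at most $\mathbb P_d\{\operatorname{err}(\check\Omega)>1/10\}+o(1)$. This proves (a).

(b) We use the range of the draws. By discarding draws, assume $m\le\lceil e^{1/\tau}\rceil$; this preserves both hypotheses. Put $L=\log m$. Then $L\to\infty$ and $L=o(n)$. By Lemma 6, $NL\to\infty$ in probability and $NL=O_P(k)$.

Apply Lemma 3 with $A_n=\sqrt{NL}$. The points $t_j=(\beta^{(j)}-\hat\beta)/A_n$ have density proportional to $w(L\psi_n)$, and $w(Lx)=m^{-x+o(1)}$ for fixed $x$. Fix $\epsilon\in(0,1/2)$. Lemma 4(a), with $\theta(1+\epsilon)>1$, shows that $\{\psi_n>1+\epsilon\}$ has posterior mass $o(1/m)$. So, with high probability, every draw satisfies $q(t_j)\le1+2\epsilon$.

Conversely, with high probability $\int w(L\psi_n)\le\int w(\psi_n)\le C$. A ball of fixed radius inside $\{q\le1-2\epsilon\}$ therefore has posterior mass at least $m^{-1+\epsilon+o(1)}$, and contains a draw with high probability. Since $\max\{v^Tt:q(t)\le1\}=(2v^TH^{-1}v)^{1/2}$, for every fixed $v$ we obtain
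$$\max_jv^Tt_j-\min_jv^Tt_j=(8v^TH^{-1}v)^{1/2}+o_P(1).$$

Also, $\sigma^{(1)}/N$ equals $n+D(\beta^{(1)}-\hat\beta)/N$ divided by a Gamma$(n,1)$ variable. By Lemma 4(a), it tends to one in probability. Hence
$$\frac{(\max_jv^T\beta^{(j)}-\min_jv^T\beta^{(j)})^2}{8\sigma^{(1)}\log m}=v^TH^{-1}v+o_P(1).$$
Apply this to the coordinate vectors and their pairwise sums. Polarization gives a matrix $B=H^{-1}+o_P(1)$, so $\check\Omega=k(1-\tau)BSB$ has relative error $o_P(1)$. The formula is equivariant. It can therefore be computed in the original units, and the law of its error is free of $(\beta_*,\eta)$. ∎

**Remark 3 (Scope of the lower bound).** Theorem 4(a) concerns independent draws and rules that do not return to the responses. It does not cover the bootstrap or the infinitesimal jackknife used by Ji et al. (2024). Theorem 1(b) avoids the bound by sampling from a different posterior, with scale of order $\tau/f$. This is the order of the known covariance-matching scale for homoscedastic errors (see Luo and Cacicedo Germano 2026). Once the sandwich step is applied, only the order matters.

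**Remark 4 (A learned scale at a fixed level).** For fixed $\tau$, Sriram's assumptions imply our Assumptions 1 to 3 with $f=1$. His bound on $n^{-1}\sum_iE|Z_i|$ gives $\hat\sigma=O_P(1)$ in the original units. By Lemma 2, only $o_P(n)$ residuals lie within $n^{-1/4}$ of zero, so $\hat\sigma\ge cn^{-1/4}$ with high probability. Theorem 1(a) thus justifies the learned-scale procedure proposed in his Remark 4, for inverse gamma priors.

## 4. Examples

We evaluate Theorem 3(a) for Student errors and for the error laws used in Sriram's simulation study. The entries are analytic, and follow from formula (8) in the Appendix. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$.

| Errors | $\xi$ | $N^*$ | Calibrated if and only if |
|---|---|---|---|
| Student $t_d$, $d>1$ | $1/d$ | $\sim n\tau^2d^2/(d-1)$ | $\tau\gg n^{-1/2}$ |
| Normal | $0$ | $n\varphi\{\Phi^{-1}(\tau)\}^2\sim2n\tau^2\log(1/\tau)$ | $\tau\gg(n\log n)^{-1/2}$ |
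| Exponential, upper tail | $0$ | $n\tau^2\log(1/\tau)$ | $\tau\gg(n\log n)^{-1/2}$ |
| Gamma with shape 2, lower tail | $-1/2$ | $\sim n(2\tau)^{3/2}$ | $\tau\gg n^{-2/3}$ |

For normal errors and $n=2000$, the levels $0.25$, $0.05$ and $0.01$ give $N^*\approx202$, $21$ and $1.4$. The corresponding values of $n\tau$ are $500$, $100$ and $20$. So $N^*$ can be of order one at ordinary sample sizes and levels.

For $t_d$ errors, the three choices of scale give three different ranges:

- The learned scale is calibrated exactly for $\tau\gg n^{-1/2}$.
- The preset scale $\sigma=1$ is calibrated exactly for $\tau\gg n^{-d/(d+1)}$.
- The scale of Theorem 1(b) is calibrated for all $\tau\gg n^{-1}$.

Finally, consider the intercept-only model, which Assumption 4 excludes. Suppose Assumption 2 holds, the prior is flat, and $N\to0$ in probability. The two slopes of $D_0$ have magnitudes $\lceil k\rceil-k$ and $k-\lceil k\rceil+1$, so $\zeta$ is the distance from $n\tau$ to the nearest integer. If this distance stays bounded away from zero, the proof of Theorem 2(a) applies and coverage tends to zero.

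If instead $n\tau$ is an integer, $D$ vanishes on the gap between the $k$th and $(k+1)$th order statistics. By Lemma 2, the length $G$ of this gap is bounded away from zero in probability. The posterior density is at most $1/G$, so $\Gamma\ge G^2/12$. Lemmas 1, 3 and 4 give $\tilde\sigma/N\to1$ and $\tilde\beta-\beta_0=O_P(\sqrt k)$. Hence $\hat\Omega/k\to\infty$ in probability, and coverage tends to one. In this model, limiting coverage below the threshold can be zero or one according to the fractional part of $n\tau$.

## Appendix

**Proof of Lemma 1.** Put $\Delta_n=k^{-1/2}\sum_i\{\tau-I(Z_i<0)\}X_i$. By (3),
$$\frac{R(\beta_0+\sqrt k\,t)-R(\beta_0)}k=-t^T\Delta_n+\frac1k\sum_i(\operatorname{sgn}(Z_i)\sqrt k\,X_i^Tt-|Z_i|)_+.$$
By Assumption 2, the last term has mean $q(t)+o(1)$. It is a sum of independent nonnegative terms, each $O(k^{-1/2})$, so its variance tends to zero. The vector $\Delta_n$ has covariance $(1-\tau)S$ and summands of size $O(k^{-1/2})$, so Lindeberg's theorem applies.

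Pass to subsequences along which $\tau$, $S$ and $H$ converge. The left side is convex in $t$ and equals $q(t)-t^T\Delta_n+o_P(1)$ pointwise, with $\Delta_n$ tight. By the basic corollary of Hjort and Pollard (1993), its minimizer satisfies $\delta/\sqrt k=H^{-1}\Delta_n+o_P(1)$. This gives normality. The display also gives $0\le R(\beta_0)-R(\hat\beta)\le\sqrt k\,\delta^T\Delta_n=O_P(k)$. ∎

**Proof of Lemma 2.** (a) Suppose some $u\ne0$ is orthogonal to all $X_i$, $i\in h$. Then $R$ is affine near $\hat\beta$ along $u$, and hence constant there. This contradicts lexicographic minimality. So $h$ contains $p$ indices with linearly independent covariates. Since the errors have densities, almost surely no plane through $p$ such observations contains another observation.

Fix a candidate sign vector $\mathbf s$, with zero set $h$ of size $p$ and $X_h$ invertible. Near a point with these residual signs, the increment of $R$ is $D_0$. By convexity, that point is the lexicographically smallest minimizer exactly when $D_0(u)\ge0$ for all $u$, with strict inequality for lexicographically negative $u$. Let $\chi(\mathbf s)$ indicate this condition.

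When $\chi(\mathbf s)=1$, the event that $\mathbf s$ is the observed sign vector is
$$\bigcap_{i\notin h}\{\operatorname{sgn}(Z_i-X_i^T\delta)=s_i\},\qquad\delta=X_h^{-1}Z_h.$$
Given $Z_h$, this is a product event. Conditional independence follows, and the change of variables $Z_h=X_h\delta$ gives (5).

(b) By the same description, the conditional density of $|r_i|$ at $x>0$ is
$$\frac{p_i(X_i^T\delta+x)}{1-F_i(X_i^T\delta)}\quad\text{if }s_i=1,\qquad\frac{p_i(X_i^T\delta-x)}{F_i(X_i^T\delta)}\quad\text{if }s_i=-1.$$
The numerators are $(1+o(1))\lambda_i/n$. Also $F_i(X_i^T\delta)=\tau+O(k^{3/4}/n)=\tau(1+o(1))$. Both estimates are uniform, and (b) follows.

(c) Let $a_i(\pm1)$ be uniformly bounded non-random numbers, and consider $\sum_{i\notin h}\omega_ia_i(s_i)$. Replace $s_i$ by $\operatorname{sgn}(Z_i)$ for every $i$, including in $\omega_i$, and sum over all $i$. On $\{\|\delta\|\le k^{3/4}\}$ this affects only indices with $|Z_i|\le Mk^{3/4}$. There are $O_P(k^{3/4})$ of these, and each term is $O(1/k)$, so the change is $o_P(1)$.

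The new sum has independent terms, variance $O(1/k)$, and mean $n^{-1}\sum_i\lambda_i\{a_i(1)+a_i(-1)\}$. Take $a_i(s)=1$ and then $a_i(s)=\frac12(sX_i^Tt)_+^2$. ∎

**Proof of Lemma 3.** Choose non-random $\ell_n\to\infty$ and $L_n=o(k)$ such that $\ell_n\le A_n\le L_n$ with high probability. Let $\varrho$ range over the numbers $2^j\ell_n\le L_n$, $j\ge0$, and fix $t$.

Since $D_0\ge0$ and $D_0(u)+D_0(-u)=\sum_{i\in h}|X_i^Tu|$, we have
$$0\le\varrho^{-2}D_0(\varrho t)\le pM\|t\|/\ell_n.$$
By (4) and Lemma 2, $\varrho^{-2}(D-D_0)(\varrho t)$ is a sum of conditionally independent terms in $[0,M\|t\|/\varrho]$. On $\{\|\delta\|\le k^{3/4}\}$, its conditional mean is $(1+o(1))q_{\mathcal G}(t)$, uniformly in $\varrho$. Its conditional variance is therefore at most $C\|t\|q_{\mathcal G}(t)/\varrho$. As $\sum\varrho^{-1}\le2/\ell_n$, Chebyshev's inequality and a union bound give
$$\max_\varrho|\varrho^{-2}D(\varrho t)-q(t)|=o_P(1).$$

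Every subsequence has a further subsequence along which $H$ converges and this convergence holds almost surely for all rational $t$. Finite convex functions that converge on a dense set converge uniformly on compact sets (Rockafellar 1970, Theorem 10.8). Applying this to an arbitrary choice $\varrho=\varrho_n$ shows that the display holds uniformly over compact sets of $t$.

With high probability, $A_n=\vartheta\varrho$ for some $\varrho$ and some $\vartheta\in[1,2)$. Then
$$\psi_n(t)-q(t)=\vartheta^{-2}\{\varrho^{-2}D(\varrho\vartheta t)-q(\vartheta t)\},$$
which proves the first claim. In particular, $\psi_n\ge c$ on the unit sphere with high probability. Convexity and $\psi_n(0)=0$ give the second claim. ∎

**Proof of Lemma 4.** By convexity, $\{\psi\le j\}\subset j\{\psi\le1\}$ for $j\ge1$. Also, $w$ is decreasing and $w(1)\ge e^{-1}$. Comparing volumes gives
$$\int w(\psi)^{-\theta}d\mu=\frac{\int w(\psi)^{1-\theta}}{\int w(\psi)}\le e\sum_{j\ge1}j^pw(j-1)^{1-\theta}.$$
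For any fixed $\nu_0$ and large $n$, we have $w(x)\le(1+x/\nu_0)^{-\nu_0}$ for all $x\ge0$. Choosing $\nu_0(1-\theta)>p+1$ bounds the series. Markov's inequality gives the tail bound. The moment bound follows from the case $\theta=1/2$, since $w(x)^{-1/2}\ge(1+x/4)^2$.

For (b), convexity gives $\|u\|\le\varrho\max\{1,\psi(u)\}$, and (a) applies. ∎

**Proof of Lemma 5.** By Lemma 1, it suffices to show that, for fixed $A$ and large $n$,
$$P(\zeta\le\epsilon,\ \|\delta\|\le A\sqrt k)\le CA^p\epsilon.$$
There are at most $n^p$ exchangeable choices of $h$, so consider $h=\{1,\dots,p\}$. Given $X_h$, the candidate $\delta=X_h^{-1}Z_h$ has density at most $Cn^{-p}$ on the ball of radius $A\sqrt k$. It lies in that ball with probability at most $CA^pk^{p/2}n^{-p}$.

Condition on $X_h$ and such a $\delta$. Put $I_i=I(Z_i<X_i^T\delta)$ and $g=\sum_{i>p}(\tau-I_i)X_i$. It remains to show that, with conditional probability at most $C\epsilon k^{-p/2}$, the candidate is optimal and has $\zeta\le\epsilon$.

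The function $\sum_{i\le p}\rho_\tau(-X_i^Tu)$ is the support function of the parallelotope
$$\mathcal P=\sum_{i\le p}[-\tau,1-\tau]X_i.$$
Thus optimality requires $g\in\mathcal P$, and $\zeta$ is then the distance from $g$ to the nearest of the $2p$ facet hyperplanes.

The first coordinate of $g$ is $(n-p)\tau-J$, where $J=\sum_{i>p}I_i$. So $g\in\mathcal P$ forces $k-p\le J\le k$. Since $P(I_i=1\mid X_i)=\tau(1+o(1))$ uniformly, $J$ is binomial with variance of order $k$. Each of its at most $p+1$ admissible values has probability at most $Ck^{-1/2}$.

Given all the $I_i$, the covariates $X_i$, $i>p$, remain independent. When $I_i=1$, the last $p-1$ coordinates of $(\tau-I_i)X_i$ have density at most $C$. Bobkov and Chistyakov (2014) show that a sum of $J$ independent vectors in $\mathbb R^d$, each with density at most $C$, has density at most $C(e/J)^{d/2}$. Adding further independent terms preserves this bound. For admissible $J$, the last $p-1$ coordinates of $g$ therefore have density at most $Ck^{-(p-1)/2}$.

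Because $p\ge2$, the unit normal $(v_1,v')$ of any facet is orthogonal to some $X_i$, whose first coordinate is 1. Hence $|v_1|\le M\|v'\|$, and $\|v'\|\ge(1+M^2)^{-1/2}$. With the first coordinate fixed, the points of the bounded set $\mathcal P$ within $\epsilon$ of a facet hyperplane thus have $(p-1)$-dimensional volume at most $C\epsilon$. Multiplying the three bounds gives $C\epsilon k^{-p/2}$. ∎

**Proof of Lemma 6.** We work in the original units. We use the uniform convergence theorem, Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels 1987, Chapter 1).

Locally uniformly in $y>0$,
$$\frac{Q'(\tau y)}{Q'(\tau)}\to y^{-1-\xi},\qquad\frac{Q(\tau y)-Q(\tau)}{\tau/f}\to\int_1^yx^{-1-\xi}dx.$$
So a displacement $o(\tau/f)$ from $Q(\tau)$ corresponds to $y\to1$, where the density of $\varepsilon_1$ is $f(1+o(1))$. This gives Assumption 2, with $\lambda_i=1/X_i^T\gamma$.

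Since $\rho_\tau(z)=\tau z+(-z)_+$,
$$\sigma_\tau=\tau\{E\varepsilon_1-Q(\tau)\}+\int_0^\tau xQ'(x)\,dx.\tag{8}$$
The integral is asymptotic to $\tau^2/\{f(1-\xi)\}$. For small $\tau$, $E\varepsilon_1-Q(\tau)$ is bounded below by a positive constant, and it is regularly varying with index $-\max(\xi,0)$. When $\xi>0$ it is asymptotic to $\tau/(f\xi)$. These facts give the claims about $f\sigma_\tau$ and $N^*$. They also give
$$n\sigma_\tau\ge ck(1+\tau/f).\tag{9}$$

Now write
$$R(\beta_0)=\tau\sum_iX_i^T\gamma\,\{\varepsilon_i-Q(\tau)\}+\sum_iX_i^T\gamma\,\{Q(\tau)-\varepsilon_i\}_+.$$
By the weak law with bounded weights, the first term differs from its mean by $o_P(k)$.

For the second term, choose $\xi'\in(\max(\xi,0),1)$ and $\alpha\in(1,2]$ with $\alpha\xi'<1$. Potter's bounds give $Q(\tau)-Q(\tau y)\le C(\tau/f)y^{-\xi'}$ for $0<y\le1$. Hence
$$E\{Q(\tau)-\varepsilon_1\}_+^\alpha\le C\tau(\tau/f)^\alpha.$$
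The $\alpha$th absolute moment of a sum of independent centred variables is at most twice the sum of their $\alpha$th absolute moments (von Bahr and Esseen 1965). The second term therefore differs from its mean by $O_P(k^{1/\alpha}\tau/f)$.

By (9), $R(\beta_0)=(1+o_P(1))n\bar\gamma\sigma_\tau$. Lemma 1 gives $R(\beta_0)-R(\hat\beta)=O_P(\tau/f)$. By (9) again, this difference and the constant $b$ are negligible. Hence $\hat\sigma=(1+o_P(1))\bar\gamma\sigma_\tau$. ∎

**Proof of Lemma 7.** Use each model's standard units, with $f=p_1(0)$, and call the two error distribution functions $F$ and $G$. Let $\mathrm{LR}$ be the ratio of the density (5) under $G$ to that under $F$. It suffices to show that $\mathrm{LR}\to1$ in $F$-probability, because the total variation distance between the laws of $(\mathbf s,\delta)$ is $E_F(1-\mathrm{LR})_+$. By Lemma 1, we may restrict to $\|\delta\|\le A\sqrt k$ for fixed $A$.

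We have $F(0)=G(0)=\tau$, and both densities are $(1+o(1))/n$ on $|z|\le MA\sqrt k$. On this interval, $G-F=o(\sqrt k/n)$. The derivatives of $\operatorname{logit}F$ and $\operatorname{logit}G$ are both $(1+o(1))/\{k(1-\tau)\}$. So
$$\Lambda=\operatorname{logit}G-\operatorname{logit}F$$
vanishes at zero and has Lipschitz constant $\epsilon_n/k$, where $\epsilon_n\to0$.

The $p$ density ratios in (5) tend to one. At $z=X_i^T\delta$, the logarithm of each remaining ratio equals $\Lambda(z)\{I(Z_i<z)-F(z)\}$ minus a Bernoulli Kullback–Leibler divergence. That divergence is at most $(G-F)^2/\{G(1-G)\}=o(1/n)$. Therefore
$$\log\mathrm{LR}=\sum_{i\notin h}\Lambda(X_i^T\delta)\{I(Z_i<X_i^T\delta)-F(X_i^T\delta)\}+o(1).$$

Replace the expression in braces by $b_i=I(Z_i<0)-\tau$, and include the indices in $h$. The sum changes by at most
$$o(k^{-1/2})\big[p+\#\{i:|Z_i|\le MA\sqrt k\}+O(\sqrt k)\big]=o_P(1).$$

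Finally, we symmetrize with independent random signs $\kappa_i$. By the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), applying 1-Lipschitz maps that fix zero to the coefficients increases the expected absolute supremum of a Rademacher sum by a factor of at most two. Conditionally on the $b_i$, apply this to the maps $x\mapsto(k/\epsilon_n)b_i\Lambda(x/b_i)$. It gives
$$E\sup_{\|u\|\le A\sqrt k}\Big|\sum_ib_i\Lambda(X_i^Tu)\Big|\le\frac{4\epsilon_n}k\,A\sqrt k\;E\Big\|\sum_i\kappa_ib_iX_i\Big\|\le4AM\epsilon_n.$$
Hence $\log\mathrm{LR}=o_P(1)$. ∎
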